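\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\DExt}{D_2^{\mathrm{Ext}}}
\newcommand{\sExt}{\sigma^2_{\mathrm{Ext}}}

\title[Unbiasedness of the Extrema Quadratic Variation]
{Unbiasedness of the Extrema Quadratic Variation:\\
a Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

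\begin{abstract}
We give a short computation of the asymptotic mean of the Extrema Quadratic
Variation, the estimator of Manikas and Papavasiliou for the diffusion
coefficient of a homogenized equation. Their main theorem asserts that it is
asymptotically unbiased. In the stated generality this is false: for an
Ornstein--Uhlenbeck fast process and a suitable cubic velocity, the mean tends
to about $9.63$ while the coefficient is $12$. We prove that, under their
hypotheses, the assertion holds if and only if the solution of the Poisson
problem takes a single value at the turning points of the slow process. The
proof of unbiasedness rests on one pathwise identity and one application of
optional stopping.
\end{abstract}

\maketitle

\section{Introduction}

Models in molecular dynamics, finance and the geosciences often couple a slow
quantity of interest to a much faster one. When the ratio of the time scales,
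measured by a parameter $\epsilon$, is small, the slow quantity is well
approximated by a homogenized diffusion. Fitting this diffusion to data is
delicate, because the approximation breaks down over short times. If the slow
path is differentiable, for instance, its quadratic variation is zero whatever
the homogenized diffusion coefficient $\sigma^2$ may be.

One remedy is to subsample the data, as in \cite{PS,PPS}, at a rate that depends
on the unknown $\epsilon$. Later alternatives filter the data \cite{AGPSZ,GZ} or
select the rate from the lengths of its monotone runs \cite{LSTW}. In \cite{P},
the author lets the path choose the partition, by using its total
$p$-variation, and analyses an Ornstein--Uhlenbeck (OU) model.

Manikas and Papavasiliou \cite{MP} simplify this last idea. Their Extrema
Quadratic Variation (ExtQV) is the sum of the squared increments between
successive local extrema of the observations. Their main result,
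\cite[Theorem 4.2]{MP}, states that the mean of the ExtQV tends to $\sigma^2$ as
first the mesh and then $\epsilon$ go to zero. The argument expands each
increment by It\^o's formula, estimates the resulting double sums, and
identifies the limit through a power series for the semigroup. We know of no
other proof, and of no earlier correction.

That theorem cannot be proved as stated, since Example \ref{ex:counter}
satisfies its hypotheses and violates its conclusion. In this paper, we prove it
in all the cases where it is true. Theorem \ref{thm:main} computes the limiting
mean in general, and shows that it equals $\sigma^2$ when the solution of the
Poisson problem takes a single value at the turning points of the slow process.
Theorem \ref{thm:converse} shows that, under the hypotheses of \cite{MP}, this
condition is also necessary. The proof of unbiasedness consists of Lemma
\ref{lem:GK} and the few lines following Theorem \ref{thm:main}. We write the
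estimator as a double integral, so that dominated convergence replaces the
discretization estimates, and optional stopping then replaces the power series.

The idea of stopping at the first change of direction comes from \cite{MP}. The
martingale attached to the Poisson problem is the classical tool for additive
functionals \cite{B,KV}, and Lemma \ref{lem:GK} is a stopped form of the
Green--Kubo formula (see \cite{Pav}). The proof of necessity adapts the standard
splitting of a function into the potential of a killed process and a harmonic
part \cite[Chapter 4]{FOT}; the energy of such harmonic parts is studied in
\cite{FHY}.

Section \ref{sec:setting} fixes the model and rewrites the estimator. Section
\ref{sec:toy} proves the key lemma and applies it to the OU model. Section
\ref{sec:main} contains the general theorem and its converse. Section
\ref{sec:examples} revisits the models simulated in \cite{MP} and gives the
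counterexample.

\section{Setting}\label{sec:setting}

The model of \cite{MP} is the fast/slow system in $\R\times\R^d$
\begin{equation}\label{eq:model}
dx^\epsilon_t=\frac1\epsilon f(y^\epsilon_t)\,dt,\qquad
dy^\epsilon_t=\frac1{\epsilon^2}g(y^\epsilon_t)\,dt
+\frac1\epsilon\beta(y^\epsilon_t)\,dV_t,
\end{equation}
driven by a standard Brownian motion $V$. The law of
$Y_t=y^\epsilon_{\epsilon^2t}$ does not depend on $\epsilon$, and
\[
x^\epsilon_t=x_0+\epsilon A_{t/\epsilon^2},\qquad\text{where}\quad
A_t=\int_0^tf(Y_s)\,ds.
\]
Throughout, $Y$ is a diffusion with respect to a right-continuous filtration,
started from an invariant distribution $\rho$, and $f\in L_2(\rho)$ is
continuous. We write $P_t$ and $\cL$ for the semigroup and the generator of $Y$
on $L_2(\rho)$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product
and norm of this space, and $\E_y$ for expectation given $Y_0=y$. The quantity
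to be estimated is the homogenized diffusion coefficient
\begin{equation}\label{eq:sigma}
\sigma^2=2\langle f,\Phi\rangle,\qquad\text{where}\quad
\cL\Phi=-f,\quad \int\Phi\,d\rho=0.
\end{equation}

As in \cite{MP}, the time horizon is $T=1$. A path $x$ is observed at
$t_i=i/n$, $0\le i\le n$, and $\Delta x_{t_i}=x_{t_i}-x_{t_{i-1}}$.

\begin{defn}\label{def:ext}
Let $\cE_n=\{0=e_0<e_1<\dots<e_k=1\}$ consist of $0$, $1$ and the interior grid
points $t_i$ with $\Delta x_{t_i}\Delta x_{t_{i+1}}\le0$. The Extrema Quadratic
Variation of $x$ is
\[
\DExt(x)_n=\sum_{j=1}^k(x_{e_j}-x_{e_{j-1}})^2.
\]
\end{defn}

\begin{rem}\label{rem:ties}
This is the statistic in formula (6) of \cite{MP}, on which the proofs there
are based. In \cite[Definition 2.1]{MP} the inequality is strict, which matters
only if an increment is exactly zero; in that case our results refer to the
version above. The two versions agree almost surely if $Y$ has transition
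densities and the level sets of $f$ are Lebesgue null, as in every explicit
model below. Indeed, for $r>0$ the derivative of $s\mapsto A_{s+r}-A_s$ vanishes
almost everywhere on the zero set of this function, so Fubini's theorem and
stationarity give $\Prob(A_r=0)\le\Prob(f(Y_r)=f(Y_0))=0$.
\end{rem}

For a $C^1$ path, $(x_b-x_a)^2=2\iint_{a<s<t<b}\dot x_s\dot x_t\,ds\,dt$. Summing
over the intervals $[e_{j-1},e_j]$ gives the form of the estimator that we will
use:
\begin{equation}\label{eq:double}
\DExt(x)_n=2\iint_{0<s<t<1}\dot x_s\,\dot x_t\,
\one\{(s,t)\cap\cE_n=\emptyset\}\,ds\,dt.
\end{equation}

In continuous time, the role of the first extremum is played by the
\emph{first turning time}
\[
\tau=\sup\{t\ge0:\ A\text{ is strictly monotone on }[0,t]\}.
\]
We have $t\le\tau$ exactly when $A$ is strictly monotone on $[0,t]$, so $\tau$
is a stopping time. If $\tau<\infty$ then, by maximality, $A$ is not strictly
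monotone on any neighbourhood of $\tau$ in $[0,\infty)$. As $\dot A=f(Y)$ is
continuous, it follows that
\begin{equation}\label{eq:tau}
f(Y_0)f(Y_t)\ge0\ \text{ for }t\le\tau,\qquad
f(Y_\tau)=0\ \text{ if }\tau<\infty.
\end{equation}

\section{A toy example}\label{sec:toy}

The method is easiest to see on the OU model, where $d=1$ and, for some
$\sigma>0$,
\begin{equation}\label{eq:OU}
f(y)=\sigma y,\qquad g(y)=-y,\qquad\beta=1,\qquad
\rho=\mathcal N(0,\tfrac12).
\end{equation}
Here the claim of \cite{MP}, which is their Theorem 3.1, holds as stated.

\begin{thm}\label{thm:toy}
For the model \eqref{eq:OU},
\[
\lim_{n\to\infty}\E\big[\DExt(x^\epsilon)_n\big]
=\sigma^2\Big(1-\epsilon^2\big(1-e^{-1/\epsilon^2}\big)\Big),
\]
which tends to $\sigma^2$ as $\epsilon\to0$.
\end{thm}

The limit in $n$ is handled by the following lemma, which is valid for every
model of Section \ref{sec:setting}.

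\begin{lem}\label{lem:GK}
Let $K(t)=\E[f(Y_0)f(Y_t);\,t\le\tau]$. Then $K\ge0$ and
\begin{equation}\label{eq:GK}
\lim_{n\to\infty}\E\big[\DExt(x^\epsilon)_n\big]
=2\int_0^{1/\epsilon^2}(1-\epsilon^2t)\,K(t)\,dt.
\end{equation}
\end{lem}

\begin{proof}
That $K\ge0$ follows from \eqref{eq:tau}. Fix a path $x=x^\epsilon$ and times
$0<s<t<1$ with $\dot x_s\dot x_t\ne0$.

If $x$ is strictly monotone on $[s,t]$, then it is so on a slightly larger
interval, because $\dot x_s\dot x_t\neq0$. Hence $(s,t)$ misses $\cE_n$ for all
large $n$. Otherwise, $\dot x$ takes both signs in $(s,t)$ or vanishes on a
subinterval. For all large $n$, the interval $(s,t)$ then contains two grid
cells with increments of opposite signs, or a cell with zero increment, and so
it meets $\cE_n$.

Thus the integrand in \eqref{eq:double} converges everywhere to
\[
\dot x_s\,\dot x_t\,\one\{x\text{ is strictly monotone on }[s,t]\},
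\]
whose expectation is $\epsilon^{-2}K((t-s)/\epsilon^2)$ by stationarity. The
integrand is dominated by $|\dot x_s\dot x_t|$, whose expectation is at most
$\epsilon^{-2}\|f\|^2$. By dominated convergence, the limit in \eqref{eq:GK} is
$2\int_0^1(1-r)\epsilon^{-2}K(r/\epsilon^2)\,dr$, and we substitute
$r=\epsilon^2t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:toy}]
The martingale $e^tY_t$ vanishes at $\tau$, by \eqref{eq:tau}. Stopping it at
$\tau\wedge t$ gives $\E[Y_0\,e^tY_t;\,t\le\tau]=\E[Y_0^2]=\frac12$. Hence
$K(t)=\frac12\sigma^2e^{-t}$, and \eqref{eq:GK} gives the result.
\end{proof}

\section{Main Result}\label{sec:main}

We return to the general system \eqref{eq:model}. Besides the stationarity of
$Y$ and the continuity of $f\in L_2(\rho)$, we need the following.

\begin{ass}\label{ass:main}
\leavevmode
\begin{itemize}
\item[1.] $Y$ is ergodic.
\item[2.] $f$ is centered: $\int f\,d\rho=0$.
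\item[3.] The Poisson problem in \eqref{eq:sigma} has a continuous solution
$\Phi$ in the domain of $\cL$.
\end{itemize}
\end{ass}

The first two items belong to \cite[Assumption 4.1]{MP}. The third spells out
what is taken for granted in \cite{MP}, where $\sigma^2$ is defined through
$\Phi$ and $\cL$ acts on $L_2$. Continuity of $\Phi$ is used only to ensure that
$\Phi(Y)$ has continuous paths. The remaining hypotheses of \cite{MP}, namely
self-adjointness, two derivatives of $f$ and the moment bounds
\cite[(31)]{MP}, are not needed for the next theorem.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass:main}, $\tau<\infty$ almost surely, the limit
\[
\sExt:=\lim_{\epsilon\to0}\lim_{n\to\infty}\E\big[\DExt(x^\epsilon)_n\big]
\]
exists in $[0,\infty]$, and
\begin{equation}\label{eq:main}
\sExt=\sigma^2-2\lim_{t\to\infty}\E\big[f(Y_0)\Phi(Y_\tau);\,\tau\le t\big].
\end{equation}
In particular, $\sExt=\sigma^2$ provided that
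\begin{equation}\label{eq:C}
\Phi(Y_\tau)\text{ is almost surely constant},\tag{C}
\end{equation}
which is the case whenever $\Phi$ is constant on $\{f=0\}$.
\end{thm}

\begin{proof}
If $f=0$ $\rho$-almost everywhere, then $\tau=0$. Otherwise $\{f>0\}$ and
$\{f<0\}$ both have positive measure, since $f$ is centered. By ergodicity $Y$
visits both sets, so $\tau<\infty$.

Since $K\ge0$, monotone convergence in \eqref{eq:GK} gives
\begin{equation}\label{eq:intK}
\sExt=2\int_0^\infty K(s)\,ds.
\end{equation}
By Dynkin's formula, $\Phi(Y_t)+A_t$ is a square-integrable martingale. Stopping
it at $\tau\wedge t$ and multiplying by $f(Y_0)$, we obtain
\begin{align*}
\int_0^tK(s)\,ds&=\E\big[f(Y_0)A_{\tau\wedge t}\big]\\
&=\langle f,\Phi\rangle-\E\big[f(Y_0)\Phi(Y_\tau);\,\tau\le t\big]
-\E\big[f(Y_0)\Phi(Y_t);\,\tau>t\big].
\end{align*}
By Cauchy--Schwarz and stationarity, the last term is at most
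$\|\Phi\|\,\E[f(Y_0)^2;\,\tau>t]^{1/2}$ in absolute value, and so tends to $0$ as
$t\to\infty$. This proves \eqref{eq:main}. If $\Phi(Y_\tau)=c$ almost surely, the
limit in \eqref{eq:main} is $c\,\E[f(Y_0)]=0$. The last claim follows from
\eqref{eq:tau}.
\end{proof}

This completes the proof of unbiasedness. The rest of the section serves only to
show that, once the self-adjointness hypothesis of \cite{MP} is restored,
condition \eqref{eq:C} leaves out no case in which their conclusion is true.

\begin{thm}\label{thm:converse}
Suppose that Assumption \ref{ass:main} holds and that $\cL$ is essentially
self-adjoint on $C_c^\infty(\R^d)\subset L_2(\rho)$. Then $\sExt\le\sigma^2$, with
equality if and only if \eqref{eq:C} holds.
\end{thm}

We use standard properties of the Dirichlet form
$\cQ(v,w)=\langle(-\cL)^{1/2}v,(-\cL)^{1/2}w\rangle$, and write
$\cQ(w)=\cQ(w,w)$. By the spectral theorem (see \cite[Section 1.3]{FOT}), for
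every $w\in L_2(\rho)$,
\begin{equation}\label{eq:form}
\frac1{2t}\E\big[(w(Y_t)-w(Y_0))^2\big]=\frac1t\langle w,w-P_tw\rangle
\ \uparrow\ \cQ(w)\qquad\text{as }t\downarrow0,
\end{equation}
and the limit is finite exactly on the domain of $\cQ$. For $w$ in this domain,
\begin{equation}\label{eq:local}
\cQ(\Phi,w)=\langle f,w\rangle,\qquad \cQ(w)=\cQ(w^+)+\cQ(w^-).
\end{equation}
The first identity is the Poisson equation. The second holds because $\cQ$ is
the closure of $\frac12\int|\beta^*\nabla w|^2d\rho$ on $C_c^\infty$, so that the
chain rule gives $\beta^*\nabla w^\pm=\pm\one\{\pm w>0\}\,\beta^*\nabla w$, just
as in the Sobolev space $H^1$.

\begin{proof}[Proof of Theorem \ref{thm:converse}]
The path $A$ starts out strictly increasing, starts out strictly decreasing, or
has $\tau=0$. By Blumenthal's zero--one law, the starting point $y$ almost
surely determines which of the three occurs. Hence, for each $y$, the integrand
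in
\[
w_\lambda(y)=\E_y\int_0^\tau e^{-\lambda s}f(Y_s)\,ds,\qquad\lambda\ge0,
\]
has a fixed sign, and $w_\lambda\to w_0$ pointwise in $[-\infty,\infty]$ as
$\lambda\downarrow0$.

Fix $\lambda>0$ and write $w=w_\lambda$. Then $\|w\|\le\|f\|/\lambda$, and
$fw\ge0$ by \eqref{eq:tau}. On $\{\tau>t\}$, the first turning time of the path
shifted by $t$ is $\tau-t$. The Markov property therefore gives, for
$\rho$-almost every $y$,
\[
w(y)=\E_y\int_0^{\tau\wedge t}e^{-\lambda s}f(Y_s)\,ds
+e^{-\lambda t}\,\E_y\big[w(Y_t);\,\tau>t\big],
\]
so that $w^\pm-P_tw^\pm\le\int_0^tP_s|f|\,ds$. Multiply by $w^\pm/t$, integrate
and let $t\downarrow0$. By \eqref{eq:form}, $w^\pm$ lie in the domain of $\cQ$
and $\cQ(w^\pm)\le\langle|f|,w^\pm\rangle$. By \eqref{eq:local},
$\cQ(w)\le\langle|f|,|w|\rangle=\langle f,w\rangle$, and hence
\[
0\le\cQ(\Phi-w_\lambda)
=\langle f,\Phi\rangle-2\langle f,w_\lambda\rangle+\cQ(w_\lambda)
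\le\langle f,\Phi\rangle-\langle f,w_\lambda\rangle.
\]
Since $\langle f,w_\lambda\rangle=\int_0^\infty e^{-\lambda s}K(s)\,ds$, the
right-hand side tends to $\frac12(\sigma^2-\sExt)$ as $\lambda\downarrow0$, by
\eqref{eq:intK}. Thus $\sExt\le\sigma^2$.

By Theorem \ref{thm:main}, it remains to deduce \eqref{eq:C} from equality. In
that case $\cQ(\Phi-w_\lambda)\to0$, so \eqref{eq:form} shows that
$(\Phi-w_0)(Y_t)=(\Phi-w_0)(Y_0)$ almost surely for each $t$. By ergodicity,
$w_0=\Phi-c$ $\rho$-almost everywhere, for a constant $c\in[-\infty,\infty]$.
From a point where $w_0>0$, the path $A$ starts out strictly increasing. So,
almost surely, $A$ is strictly increasing just after every rational $t$ with
$\Phi(Y_t)>c$.

If $\Phi(Y_\tau)>c$, this applies to all rational times in an interval that is a
neighbourhood of $\tau$ in $[0,\infty)$. There $\dot A\ge0$ by continuity, and
$A$ is constant on no subinterval. So $A$ is strictly increasing near $\tau$,
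which contradicts the definition of $\tau$. The case $\Phi(Y_\tau)<c$ is
symmetric, and therefore $\Phi(Y_\tau)=c$ almost surely.
\end{proof}

\section{Examples}\label{sec:examples}

We first check \eqref{eq:C} on the models of the form \eqref{eq:model} that are
simulated in \cite{MP}. It holds for all of them, so those experiments could not
reveal the bias.

\begin{example}
Condition \eqref{eq:C} is automatic when $f$ has a single zero. This covers the
model \eqref{eq:OU}, and the one with an OU fast process and $f$ proportional to
$y^3$. It also holds, in any dimension, when $\cL f=-\mu f$ with $\mu>0$, since
then $\Phi=f/\mu$. This covers $g(y)=-y$, $\beta=\sqrt2$ with $f$ proportional
to $1-y^2$.

Finally, let $g(y)=-\sin y$, $\beta=1$, and let $f$ be proportional to $\sin y$.
The fast process is ergodic on the circle, where the proof of Theorem
\ref{thm:main} applies unchanged. The solution $\Phi$ is odd and periodic, so it
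vanishes at both zeros $0$ and $\pi$ of $f$. In all these cases
$\sExt=2\langle f,\Phi\rangle$.
\end{example}

Adding a linear term to the cubic model is enough to destroy \eqref{eq:C}. The
following computation does not use Theorem \ref{thm:converse}.

\begin{example}\label{ex:counter}
Take
\[
f(y)=y^3-y,\qquad g(y)=-y,\qquad\beta=\sqrt2,
\]
so that $\rho=\mathcal N(0,1)$, with density also written $\rho$. The OU process
is ergodic, its generator $\cL w=w''-yw'$ is essentially self-adjoint, $f$ is
smooth and centered, and polynomials have finite moments. Thus every hypothesis
of \cite[Theorem 4.2]{MP} holds. By Remark \ref{rem:ties}, the convention on
zero increments plays no role. We have
\[
\Phi(y)=\tfrac13y^3+y,\qquad
\sigma^2=2\,\E\big[\tfrac13Y_0^6+\tfrac23Y_0^4-Y_0^2\big]=12.
\]

The function $f$ changes sign at each of its zeros $-1,0,1$, and the OU process
visits both sides of a point immediately after hitting it. Hence $\tau$ is the
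hitting time of $\{-1,0,1\}$, where $\Phi$ takes the values
$-\frac43,0,\frac43$. In terms of the scale function
$S(y)=\int_0^ydz/\rho(z)$, the usual exit probabilities give
\[
h(y):=\E_y[\Phi(Y_\tau)]=
\begin{cases}
\frac43\,S(y)/S(1),&|y|\le1,\\[2pt]
\frac43\operatorname{sign}(y),&|y|>1.
\end{cases}
\]
Since $f\rho=-(\rho\,\Phi')'$, integration by parts yields
\[
\E\big[f(Y_0)\Phi(Y_\tau)\big]=\int_\R fh\rho\,dy=\int_\R\Phi'h'\rho\,dy
=\frac{4}{3S(1)}\big(\Phi(1)-\Phi(-1)\big)=\frac{32}{9S(1)}.
\]
As $\Phi(Y_\tau)$ is bounded, \eqref{eq:main} becomes
\[
\sExt=12-\frac{64}{9\sqrt{2\pi}\int_0^1e^{z^2/2}\,dz}\approx9.63\ne\sigma^2.
\]

The example also locates the gap in \cite{MP}. In the proof of their equation
(37), the $L_2$-contractivity of the semigroup is used as the pointwise bound
$|P_tf|\le|f|$ at the point where $f(Y)$ changes sign. This bound is valid when
$f$ is an eigenfunction, as in the toy example. Here, however,
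$P_tf(y)=e^{-3t}(y^3-3y)+2e^{-t}y$, so $P_tf(1)=2(e^{-t}-e^{-3t})>0=f(1)$ for all
$t>0$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AGPSZ}
A.~Abdulle, G.~Garegnani, G.~A. Pavliotis, A.~M. Stuart and A.~Zanoni,
\emph{Drift estimation of multiscale diffusions based on filtered data},
arXiv:2009.13457.

\bibitem{B}
R.~N. Bhattacharya,
\emph{On the functional central limit theorem and the law of the iterated
logarithm for Markov processes},
Z. Wahrsch. Verw. Gebiete \textbf{60} (1982), 185--201.

\bibitem{FHY}
M.~Fukushima, P.~He and J.~Ying,
\emph{Time changes of symmetric diffusions and Feller measures},
Ann. Probab. \textbf{32} (2004), 3138--3166.

\bibitem{FOT}
M.~Fukushima, Y.~Oshima and M.~Takeda,
\emph{Dirichlet Forms and Symmetric Markov Processes},
2nd ed., de Gruyter, 2011.

\bibitem{GZ}
G.~Garegnani and A.~Zanoni,
\emph{Robust estimation of effective diffusions from multiscale data},
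arXiv:2109.03132.

\bibitem{KV}
C.~Kipnis and S.~R.~S. Varadhan,
\emph{Central limit theorem for additive functionals of reversible Markov
processes and applications to simple exclusions},
Comm. Math. Phys. \textbf{104} (1986), 1--19.

\bibitem{LSTW}
F.~Lindner, A.~Schmei{\ss}er, F.~Trolldenier and R.~Wegener,
\emph{Data-driven subsampling rates for diffusion parameter estimation of SDEs},
arXiv:2606.13615.

\bibitem{MP}
T.~Manikas and A.~Papavasiliou,
\emph{Diffusion parameter estimation for the homogenized equation},
arXiv:1807.00915 (version of July 2018).

\bibitem{P}
A.~Papavasiliou,
\emph{Coarse-grained modeling of multiscale diffusions: the $p$-variation
estimates}, arXiv:1002.3241.

\bibitem{PPS}
A.~Papavasiliou, G.~A. Pavliotis and A.~M. Stuart,
\emph{Maximum likelihood drift estimation for multiscale diffusions},
Stochastic Process. Appl. \textbf{119} (2009), 3173--3210.

\bibitem{Pav}
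G.~A. Pavliotis,
\emph{Asymptotic analysis of the Green--Kubo formula}, arXiv:1002.4103.

\bibitem{PS}
G.~A. Pavliotis and A.~M. Stuart,
\emph{Parameter estimation for multiscale diffusions},
J. Stat. Phys. \textbf{127} (2007), 741--781.

\end{thebibliography}

\end{document}
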